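# HOW MUCH MEMORY DOES A NON-MONOTONE QUASI-NEWTON METHOD NEED IN SET OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a non-monotone Armijo search makes the BFGS method for set optimization superlinearly convergent. The objective consists of finitely many smooth strongly convex vector functions, ordered componentwise, and each component is tested against its own directional derivative. We consider runs that converge to a regular point with uniformly bounded and uniformly positive definite matrices, and we find their exact worst-case convergence factor. For vector problems, a finite max-type window ensures superlinear convergence. For set problems, no finite window does. The average-type search has a sharp threshold in both cases, and the threshold for sets is strictly larger. The lower bounds are attained on quadratic problems from open sets of initial points.

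**Keywords.** BFGS method; Lower set less ordering; Maratos effect; Non-monotone line search; Set optimization.

**2020 MSC.** 90C53, 90C29, 49J53.

## 1. Introduction

Set optimization with finitely many selections arises from vector optimization under finitely many scenarios. Bouza et al. [2] gave a steepest descent method for this class. At each iterate, it picks one selection for every minimal element of the image and takes a descent step for the resulting vector problem. Newton and quasi-Newton versions followed in [6, 7].

Recently, Anshika et al. [1] combined the BFGS update with the max-type search of Grippo et al. [8] and the average-type search of Zhang and Hager [14]. They reported that the non-monotone methods are faster than the monotone one, but gave no rate. This raises two questions. Does the memory of the line search improve the rate of convergence? If so, does a set problem need more memory than a vector problem?

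Non-monotone searches are a classical remedy for the rejection of unit steps, known as the Maratos effect; see Panier and Tits [10] and Zhou and Tits [15]. Mita et al. [9] proved their global convergence in multiobjective optimization. Superlinear convergence is known for the multiobjective Newton method [5] and BFGS method [11, 12]. These two methods require the same decrease from every component, and need no memory. The test in [1, 2, 9] is different, since each component must decrease in proportion to its own directional derivative. Our results concern this test.

Let $\beta$ be the Armijo constant, $\nu$ the backtracking factor, and $\tau$ the largest power of $\nu$ not exceeding $1-\beta$. For runs that converge to a regular point with uniformly bounded and uniformly positive definite matrices, the contributions are as follows:

- If the chosen selections eventually stop changing, as in a vector problem, we give the exact window length and the exact averaging weight that guarantee Q-superlinear convergence.
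- If they may keep changing, the average-type search guarantees Q-superlinear convergence exactly when its weight is at least $(1-\tau)^2$. This exceeds the vector threshold.
- Below this weight, and for **every** finite max-type window, the worst-case factor on set problems is $1-\tau$, the same as with no memory.

The thresholds do not depend on condition numbers. Neither strict complementarity nor uniqueness of multipliers is assumed.

The problem under study is
$$\preceq^l\text{-}\min_{z\in\mathbb R^n}\ \mathscr F(z):=\{f^1(z),\dots,f^p(z)\}. \tag{SOP}$$

**Assumption 1.1.** The ordering cone is $\mathbb R^m_+$. Every component $f^{i,j}$ of every $f^i:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz Hessian and is strongly convex with modulus $\mu>0$.

Section 2 fixes the notation. Section 3 describes the methods and states the main theorem. Section 4 proves its upper bounds, and Section 5 shows that they are attained. Section 6 concludes.

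## 2. Notations and Definitions

We write $[k]:=\{1,\dots,k\}$ and $e:=(1,\dots,1)^\top$. The relations $\preceq$ and $\prec$, as well as maxima and positive parts of vectors, are componentwise. The Gerstewitz functional is then $\Omega_e(y)=\max_j y_j$. For sets, $X\preceq^l Y$ means $Y\subseteq X+\mathbb R^m_+$. The sets of minimal and weakly minimal elements are denoted by $\operatorname{Min}$ and $\operatorname{WMin}$.

**Definition 2.1.** [2] Let $\omega(z):=|\operatorname{Min}\mathscr F(z)|$, and enumerate the minimal elements. The partition set $P_z$ consists of the tuples $a\in[p]^{\omega(z)}$ such that $f^{a_s}(z)$ is the $s$-th minimal element for every $s$. We put $\tilde f^a:=(f^{a_1},\dots,f^{a_{\omega(z)}})$.

**Definition 2.2.** [2] A point $\bar z$ is regular if $\operatorname{Min}\mathscr F(\bar z)=\operatorname{WMin}\mathscr F(\bar z)$ and $\omega$ is constant near $\bar z$.

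**Lemma 2.1.** *Let $\bar z$ be regular. For $z$ near $\bar z$, and with a suitable enumeration, $P_z\subseteq P_{\bar z}$ and $\tilde f^a(z)\preceq\tilde f^b(z)$ for all $a\in P_z$ and $b\in P_{\bar z}$.*

*Proof.* Group the selections according to the minimal element of $\mathscr F(\bar z)$ that they attain. By [2, Lemma 4.2], three facts hold near $\bar z$: only grouped selections can be minimal; the minimal elements of each group are minimal in $\mathscr F(z)$; and different groups give different elements. Since $\omega(z)=\omega(\bar z)$, each group has exactly one minimal element. In a finite set, a unique minimal element is the least element. □

## 3. Non-monotone Quasi-Newton Methods

### 3.1. The methods

Each selection carries a reference vector $C^i_k$, with $C^i_0=f^i(z_0)$. The **max-type** rule with window $M\ge0$ is
$$C^i_k:=\max_{0\le l\le\min\{k,M\}}f^i(z_{k-l}).$$
The **average-type** rule with weight $\theta\in[0,1)$ is
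$$C^i_{k+1}:=\theta_kC^i_k+(1-\theta_k)f^i(z_{k+1}),\qquad 0\le\theta_k\le\theta,\quad\theta_k\to\theta .$$
The latter includes [1, Algorithm 2] with $\eta_k\equiv\theta$. The former is the componentwise rule of [9]; the scalarized maximum in [1, Algorithm 1] is discussed in Remark 5.1.

**Algorithm 1.** Non-monotone quasi-Newton method for (SOP)

**Step 1. Initialization.** Choose $z_0$, $\beta,\nu\in(0,1)$, and a symmetric positive definite matrix $B_0^{i,j}$ for each $f^{i,j}$.

**Step 2. Descent direction.** Find $a^k\in P_{z_k}$ and $u_k\in\mathbb R^n$ minimizing
$$\max_{s,j}\left\{\nabla f^{a_s,j}(z_k)^\top u+\tfrac12u^\top B_k^{a_s,j}u\right\}.$$
Denote the minimum by $\Phi_k$. Stop if $u_k=0$.

**Step 3. Step length.** Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that
$$f^i(z_k+tu_k)\preceq C^i_k+\beta t\,\nabla f^i(z_k)^\top u_k\quad\text{for every entry } i\text{ of }a^k. \tag{3.1}$$
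Set $s_k:=t_ku_k$ and $z_{k+1}:=z_k+s_k$.

**Step 4. Update.** Update all reference vectors. For each $(i,j)$, with $B:=B^{i,j}_k$ and $y:=\nabla f^{i,j}(z_{k+1})-\nabla f^{i,j}(z_k)$, set
$$B^{i,j}_{k+1}:=B-\frac{Bs_ks_k^\top B}{s_k^\top Bs_k}+\frac{yy^\top}{s_k^\top y}.$$
Increase $k$ and return to Step 2.

**Definition 3.1.** A run is *admissible* if it is infinite, converges to a regular point $\bar z$, and satisfies $\mathsf aI\le B_k^{i,j}\le\mathsf bI$ for all $i,j,k$ and some $0<\mathsf a\le\mathsf b$. It is *settled* if, in addition, $a^k$ is eventually constant.

Matrix bounds of this kind are assumed in [1, Theorem 5.1]. By [3, Theorem 3.2], they hold whenever $\sum_k\|z_k-\bar z\|<\infty$. If $p=1$, every admissible run is settled.

Throughout, $g_{k,j}$ denotes the $j$-th scalar component of $\tilde f^{a^k}$, and $B_{k,j}$ is its matrix. Let $C^a_k$ stack the reference vectors of a tuple $a$. We define the current value and the slack by
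$$v_k:=\tilde f^{a^k}(z_k),\qquad S_k:=C_k^{a^k}-v_k .$$

### 3.2. The amount of memory

Put $w_l:=\theta^l$ for the average-type rule. For the max-type rule, put $w_l:=1$ if $l\le M$ and $w_l:=0$ otherwise. Unrolling either rule gives
$$C^i_k-f^i(z_k)\preceq\sum_{l=1}^k w_l\big(f^i(z_{k-l})-f^i(z_{k-l+1})\big)_+ . \tag{3.2}$$
Define
$$W(\zeta):=\sum_{l\ge1}w_l\zeta^l\in[0,\infty],\qquad A(t):=t(t-1+\beta),\qquad T:=\{\nu,\nu^2,\dots,\tau\}.$$
Note that $A(\tau)\le0$, that $A(t/\nu)>0$ for $t\in T$, and that $A$ increases on $[1-\beta,1]$. Finally, let
$$t_{\rm vec}:=\min\Big(\{1\}\cup\big\{t\in T:\ t(1-t)\,W\big((1-t)^{-2}\big)<A(t/\nu)\big\}\Big),$$
$$t_{\rm set}:=\begin{cases}\tau&\text{if }W\big((1-\tau)^{-2}\big)<\infty,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Fix $\beta$, $\nu$, and one of the two rules.*

(i) *Under Assumption 1.1, every admissible run satisfies*
$$\frac{\|z_{k+1}-\bar z\|}{\|z_k-\bar z\|}=1-t_k+o(1),$$
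*and $t_k\ge t_{\rm set}$ for all large $k$. If the run is settled, then $t_k\ge t_{\rm vec}$ for all large $k$.*

(ii) *If $t_{\rm vec}<1$, there are a strongly convex quadratic problem with $p=1$, $n=m=2$, and a non-empty open set of initial points from which the run is settled and $t_k=t_{\rm vec}$ for all large $k$.*

(iii) *If $t_{\rm set}<1$, there are a strongly convex quadratic problem with $m=2$ and a non-empty open set of initial points from which the run is admissible and $t_k=\tau$ for all $k$. Here $n$ and $p$ depend on the parameters.*

*In* (ii) *and* (iii), *the initial matrices are the exact Hessians.*

Thus the worst-case factor is $1-t_{\rm vec}$ over settled runs and $1-t_{\rm set}$ over admissible runs.

**Corollary 3.1.** *Consider all problems satisfying Assumption 1.1.*

(i) *With the average-type rule, all settled runs converge Q-superlinearly if and only if*
$$\theta\ge\theta_{\rm vec}:=\max_{t\in T}\frac{(1-t)^2A(t/\nu)}{A(t/\nu)+t(1-t)} .$$
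*All admissible runs do so if and only if $\theta\ge\theta_{\rm set}:=(1-\tau)^2$. Moreover, $0<\theta_{\rm vec}<\theta_{\rm set}$.*

(ii) *With the max-type rule, all settled runs converge Q-superlinearly if and only if $t\sum_{l=1}^M(1-t)^{1-2l}\ge A(t/\nu)$ for every $t\in T$. This holds for large $M$, and for $M=1$ if $\nu\ge\frac12$. For every $M$, some admissible run converges only linearly.*

*Proof.* For the average-type rule, $W(\zeta)=\theta\zeta/(1-\theta\zeta)$ if $\theta\zeta<1$, and $W(\zeta)=\infty$ otherwise. For the max-type rule, $W$ is a polynomial. Substitute these into Theorem 3.1. For $M=1$ and $s:=t/\nu$, the condition reads $\nu/(1-\nu s)\ge s-1+\beta$. It follows from $\nu(1+s^2)\ge s$, which holds when $\nu\ge\frac12$. □

Table 1 gives two instances. Its first row uses the parameters of [1]. The weight $0.85$ used in [1, Example 6.2] exceeds both thresholds.

| $(\beta,\nu)$ | $\theta_{\rm vec}$ | $\theta_{\rm set}$ | Least window, vector | Least window, set |
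|---|---|---|---|---|
| $(0.5,\ 0.6)$ | $4/37$ | $0.4096$ | $1$ | none |
| $(10^{-4},\ 0.5)$ | $1/10004$ | $0.25$ | $1$ | none |

TABLE 1. Memory needed for superlinear convergence

## 4. Convergence Analysis

Fix an admissible run, and consider only indices large enough for Lemma 2.1. Let $\bar v$ be the common value of $\tilde f^a(\bar z)$ for $a\in P_{\bar z}$. Then $v_k\to\bar v$ and
$$v_k\preceq\tilde f^a(z_k)\quad\text{for all }a\in P_{\bar z}. \tag{4.1}$$
Put $d_{k,j}:=-\nabla g_{k,j}(z_k)^\top u_k$ and $H_{k,j}:=\nabla^2g_{k,j}(\bar z)$. The optimality conditions of Step 2 give multipliers $\lambda_{k,j}\ge0$, with sum one, such that
$$\sum_j\lambda_{k,j}\big(\nabla g_{k,j}(z_k)+B_{k,j}u_k\big)=0,\qquad d_{k,j}\ge\tfrac12u_k^\top B_{k,j}u_k+|\Phi_k|, \tag{4.2}$$
with equality when $\lambda_{k,j}>0$. It follows that $|\Phi_k|=\frac12\sum_j\lambda_{k,j}u_k^\top B_{k,j}u_k$. Hence
$$\tfrac{\mathsf a}2\|u_k\|^2\le|\Phi_k|\le\tfrac{\mathsf b}2\|u_k\|^2,\qquad d_{k,j}\ge\mathsf a\|u_k\|^2. \tag{4.3}$$
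In particular, $\{u_k\}$ is bounded. Let $L$ bound all Hessians on a ball containing the segments $[z_k,z_k+u_k]$.

### 4.1. The search direction

**Lemma 4.1.** *We have $\inf_kt_k>0$ and $u_k\to0$.*

*Proof.* By (4.3), the function $t\mapsto g_{k,j}(z_k+tu_k)+\beta td_{k,j}$ is non-increasing on the part of $[0,1]$ where $t\le(1-\beta)\mathsf a/L$. If $t_k<1$, then $t_k$ passes (3.1) and $t_k/\nu$ does not. Thus $t_k/\nu>(1-\beta)\mathsf a/L$. Since $s_k\to0$, we get $u_k\to0$. □

The next lemma gives the Dennis–Moré condition without assuming summable errors. It uses the potential of Byrd and Nocedal [3], measured against a moving Hessian as in [13].

**Lemma 4.2.** *We have $(B_{k,j}-H_{k,j})u_k=o(\|u_k\|)$, and $v_{k+1}\prec v_k$ for all large $k$.*

*Proof.* Let $G^{i,j}_k$ be the mean of $\nabla^2f^{i,j}$ over $[z_k,z_{k+1}]$, and put
$$\delta_k:=\max_{i,j}\|(B^{i,j}_k-G^{i,j}_k)s_k\|/\|s_k\|.$$

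*Step 1: a potential inequality.* Let $\psi(B;G):=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)-n\ge0$. Fix $(i,j)$ and omit it from the notation. Put
$$\tilde B:=G_k^{-1/2}B_kG_k^{-1/2},\qquad\tilde s:=G_k^{1/2}s_k/\|G_k^{1/2}s_k\|,\qquad\pi_1:=\tilde s^\top\tilde B\tilde s,\qquad\pi_2:=\|\tilde B\tilde s\|^2 .$$
Since $y=G_ks_k$, the trace and determinant formulas for the update give
$$\psi(B_k;G_k)-\psi(B_{k+1};G_k)=\frac{\pi_2-\pi_1^2}{\pi_1}+(\pi_1-1-\ln\pi_1).$$
The number $\pi_1$ stays in a compact subset of $(0,\infty)$. So the right side is at least a positive constant times $\pi_2-\pi_1^2+(\pi_1-1)^2=\|(\tilde B-I)\tilde s\|^2$.

The matrix $G_k$ is within $O(\|s_k\|)$ of the Hessians at $z_k$ and $z_{k+1}$, and $\psi$ is Lipschitz on compact sets of positive definite pairs. Therefore $\Psi_k:=\sum_{i,j}\psi(B_k^{i,j};\nabla^2f^{i,j}(z_k))\ge0$ satisfies, for some $c_1,c_2>0$,
$$\Psi_{k+1}\le\Psi_k+c_1\|s_k\|-c_2\delta_k^2. \tag{4.4}$$

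*Step 2: blocks of good iterations are short in length.* Call $k$ good if $\delta_k\le\mathsf a/2$. For large good $k$, Taylor's formula, (4.2), and (4.3) give
$$g_{k,j}(z_{k+1})-v_{k,j}\le-t_k\big(\mathsf a/4-o(1)\big)\|u_k\|^2.$$
By Lemma 4.1 and (4.1), there is $c_3>0$ such that
$$v_{k+1}\preceq\tilde f^{a^k}(z_{k+1})\preceq v_k-c_3\|u_k\|^2e. \tag{4.5}$$

Take a finite block of consecutive large good indices. Let $k_1<\dots<k_N$ be those at which a given tuple $a$ is used, and put $R_i:=\sum_{l\ge i}\|u_{k_l}\|^2$. By (4.5),
$$\tilde f^a(z_{k_N+1})\preceq\tilde f^a(z_{k_i})-c_3R_ie .$$
The function $\lambda_{k_i}^\top\tilde f^a$ is $\mu$-strongly convex. By (4.2), its gradient at $z_{k_i}$ has norm at most $\mathsf b\|u_{k_i}\|$. Hence $c_3R_i\le\mathsf b^2\|u_{k_i}\|^2/(2\mu)$.

It follows that $R_i\le\Gamma(R_i-R_{i+1})$ for a constant $\Gamma>1$, and so $\|u_{k_i}\|^2\le\Gamma(1-1/\Gamma)^{i-1}\|u_{k_1}\|^2$. Summing over the finitely many tuples, we obtain a constant $c_4$, independent of the block, with
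$$\sum_{k\in\text{block}}\|s_k\|\le c_4\max_{k\in\text{block}}\|u_k\|. \tag{4.6}$$

*Step 3: conclusion.* Suppose that infinitely many indices are not good. By (4.4), (4.6), and $u_k\to0$, the quantity $\Psi_k$ drops by at least $c_2\mathsf a^2/4-o(1)$ from one such index to the next. This contradicts $\Psi_k\ge0$.

So all large indices are good, and (4.5) holds for them. Now (4.6) gives $\sum\|s_k\|<\infty$, and (4.4) gives $\delta_k\to0$. Since $G_k^{i,j}\to\nabla^2f^{i,j}(\bar z)$, the lemma follows. □

**Lemma 4.3.** *Put $\xi_k:=z_k-\bar z$. Then $u_k=-\xi_k+o(\|\xi_k\|)$. Consequently,*
$$\xi_{k+1}=(1-t_k)\xi_k+o(\|\xi_k\|),\qquad u_{k+1}=(1-t_k)u_k+o(\|u_k\|).$$

*Proof.* By Lemma 4.2, $v_k\succ\bar v$ for large $k$, so $\xi_k\ne0$. From any subsequence, extract one along which $a^k$ and the support $J$ of $\lambda_k$ are constant, $\lambda_k\to\lambda$, and $\xi_k/\|\xi_k\|\to\xi$. Write $g_j$ and $H_j$ for the components and their Hessians at $\bar z$.

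By (4.2), $\sum_j\lambda_j\nabla g_j(\bar z)=0$. Hence (4.3) gives
$$\mathsf a\|u_k\|^2\le\sum_j\lambda_jd_{k,j}\le L\|\xi_k\|\|u_k\|.$$
So we may also assume that $u_k/\|\xi_k\|\to\bar u$. Put $H:=\sum_j\lambda_jH_j$. By (4.2) and Lemma 4.2,
$$\frac1{\|\xi_k\|}\sum_{j\in J}\lambda_{k,j}\nabla g_j(\bar z)\longrightarrow-H(\xi+\bar u).$$
The cone generated by $\{\nabla g_j(\bar z)\}_{j\in J}$ is closed, so it contains $-H(\xi+\bar u)$.

Let $j\in J$. Equality in (4.2) gives $d_{k,j}=O(\|u_k\|^2)$, whence $\nabla g_j(\bar z)^\top\bar u=0$. Also, $g_j(z_k)\ge g_j(\bar z)$ gives $\nabla g_j(\bar z)^\top\xi\ge0$. Therefore $-(\xi+\bar u)^\top H(\xi+\bar u)\ge0$. As $H$ is positive definite, $\bar u=-\xi$. □

### 4.2. The step length

Let $w_{k,l}:=w_l$ for the max-type rule, and $w_{k,l}:=\theta_{k-1}\cdots\theta_{k-l}$ for the average-type rule. In both cases, $w_{k,l}\to w_l$ as $k\to\infty$.

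**Lemma 4.4.** *For each fixed $\ell\ge1$ and all large $k$,*
$$S_k\succeq\sum_{l=1}^{\ell}w_{k,l}(v_{k-l}-v_{k-l+1})\succeq0 .$$

*Proof.* For the max-type rule, (4.1) gives $C_k^{a^k}\succeq v_{k-M}$, and the claim follows by telescoping.

For the average-type rule, let $a$ be a tuple used infinitely often, and choose a large $k_1$ with $a^{k_1}=a$. By (3.1), $\tilde f^a(z_{k_1+1})\preceq C^a_{k_1}$. Thus $C^a_{k_1+1}\succeq v_{k_1+1}$. For every later $k$, (4.1) gives
$$C^a_{k+1}-v_{k+1}\succeq\theta_k\big((C^a_k-v_k)+(v_k-v_{k+1})\big).$$
Iterating this proves the claim, since there are finitely many tuples. □

*Proof of Theorem 3.1(i).* The formula for the ratio follows from Lemma 4.3. Put
$$h_{k,j}:=\tfrac12u_k^\top H_{k,j}u_k+\tfrac{\mathsf a}8\|u_k\|^2.$$
By Taylor's formula, (4.2), (4.3), and Lemma 4.2, there is $\gamma>0$ such that, for large $k$ and all $s\in[0,1]$,
$$g_{k,j}(z_k+su_k)\le v_{k,j}-sd_{k,j}+s^2h_{k,j},\qquad d_{k,j}\ge(1+\gamma)h_{k,j}.$$
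Hence a trial step $s$ passes (3.1) if $A(s)h_{k,j}\le S_{k,j}$ for all $j$. Moreover,
$$v_{k,j}-v_{k+1,j}\ge t_k(1-t_k+\gamma)h_{k,j}. \tag{4.7}$$

Since $A(\tau)\le0$ and $S_k\succeq0$, eventually $t_k\in T\cup\{1\}$. Let $t:=\liminf t_k$. If $t=1$, we are done, so suppose $t\in T$. Then $t_k\ge t$ for large $k$, and the step $t/\nu$ is rejected infinitely often. So, for some $j$,
$$\liminf_{k\to\infty}S_{k,j}/h_{k,j}\le A(t/\nu). \tag{4.8}$$

For fixed $l$, Lemma 4.3 yields
$$h_{k,j}\le c\big((1-t_{k-l})^2(1-t)^{2l-2}+o(1)\big)h_{k-l,j}.$$
Here $c\ge1$ compares the finitely many quadratic forms that define the numbers $h_{k,j}$, and does not depend on $l$. If the run is settled, only one form occurs for each $j$, and we can take $c=1$.

The function $s\mapsto s(1-s+\gamma)/(1-s)^2$ increases to $\infty$ on $(0,1)$. Thus (4.7) gives
$$\liminf_{k\to\infty}\frac{v_{k-l,j}-v_{k-l+1,j}}{h_{k,j}}\ge\frac{t(1-t+\gamma)}{c\,(1-t)^{2l}} .$$
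Combining this with Lemma 4.4 and (4.8), and letting $\ell\to\infty$, we obtain
$$t(1-t+\gamma)\,W\big((1-t)^{-2}\big)\le c\,A(t/\nu).$$
In particular, $W((1-\tau)^{-2})<\infty$, so $t_{\rm set}=\tau\le t$. If $c=1$, then $\gamma>0$ and $A(t/\nu)>0$ give $t(1-t)W((1-t)^{-2})<A(t/\nu)$. Hence $t\ge t_{\rm vec}$. □

## 5. Examples Attaining the Bounds

In this section, all components are quadratic and the initial matrices are their Hessians. The update then leaves the matrices unchanged.

**Lemma 5.1.** *Let $\hat z\ne z_k$ and $D_j:=g_{k,j}(z_k)-g_{k,j}(\hat z)$. Suppose that $0$ is a convex combination of those gradients $\nabla g_{k,j}(\hat z)$ for which $D_j$ is least. Then $u_k=\hat z-z_k$ and all $D_j$ are positive. With $h_j:=\frac12u_k^\top\nabla^2g_{k,j}u_k$, the following hold.*

(i) *A step $s\in(0,1]$ decreases $g_{k,j}$ by $s(1-s)h_j+sD_j$.*

(ii) *The step $\tau$ passes (3.1) if $S_k\succeq0$.*

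(iii) *For $t\in T$, all trial steps larger than $t$ fail if $S_{k,j}<A(t/\nu)h_j-D_j$ for some $j$.*

*Proof.* The hypothesis says that $\hat z$ is the unique minimizer of $\max_j(g_{k,j}(\cdot)-g_{k,j}(z_k))$. This function vanishes at $z_k$, so its minimum is negative. Since $-\nabla g_{k,j}(z_k)^\top u_k=h_j+D_j$, we get (i). For the same reason, the test at $s$ reads $A(s)h_j-(1-\beta)sD_j\le S_{k,j}$. This gives (ii) and (iii). □

### 5.1. A vector problem

*Proof of Theorem 3.1(ii).* Put $t:=t_{\rm vec}$ and $\zeta:=(1-t)^{-2}$. By the definition of $t_{\rm vec}$, we can choose $\kappa\ge1$ with
$$\big(t(1-t)\kappa+3\big)W(\zeta)<A(t/\nu)\kappa-2. \tag{5.1}$$
Consider
$$f^1(x,y):=\big(x^2+y^2,\ (1+\kappa)x^2+y^2+y\big),$$
and start at any point with $x_0\ne0$ and $-1/(2\kappa)<y_0<-\kappa x_0^2/\tau$. We show by induction that $u_k=(-x_k,\kappa x_k^2)$ and $\tau\le t_k\le t$.

If this holds before iteration $k$, then $\sum_{l\le k}x_l^2\le x_0^2/\tau$. Hence $\hat y:=y_k+\kappa x_k^2$ satisfies $y_0\le y_k<\hat y<0$. At $\hat z:=(0,\hat y)$, the two gradients are $(0,2\hat y)$ and $(0,2\hat y+1)$, which point in opposite directions. Also,
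$$D_1=D_2=x_k^2+\kappa x_k^2|y_k+\hat y|\le2x_k^2.$$
So Lemma 5.1 gives the stated $u_k$. Since $\kappa^2x_k^2\le1$, we have $\kappa x_k^2\le h_2\le(\kappa+2)x_k^2$.

The values have decreased so far, so $S_k\succeq0$ and $t_k\ge\tau$. By Lemma 5.1(i), iteration $k-l$ decreased the second component by at most
$$\big(t_{k-l}(1-t_{k-l})\kappa+3\big)x_{k-l}^2\le\big(t(1-t)\kappa+3\big)\zeta^lx_k^2.$$
Now (3.2), (5.1), and Lemma 5.1(iii) give $t_k\le t$, which completes the induction.

The run converges, since $x_k\to0$ and $y_k$ is increasing and bounded. It is therefore settled, and part (i) gives $t_k=t$ for large $k$. □

Eventual unit steps are stated in [7] for the monotone quasi-Newton method. The case $\theta=0$ above shows that, for the test (3.1), this fails in general for every $\beta$ and $\nu$.

### 5.2. A set problem

The idea is that, at every iteration, a selection of large curvature becomes minimal and brings almost no slack with it. The switching is timed by auxiliary variables. These are kept on schedule by quantized feedback, a device familiar from control theory [4].

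Assume $t_{\rm set}<1$, and put $r:=1-\tau$ and $\zeta:=r^{-2}$. Then $W(\zeta)<\infty$. Choose $\kappa\ge2/(\tau r)$, and then an integer $N\ge2$, such that
$$A(\tau/\nu)\kappa>9W(\zeta)+7,\qquad\kappa\sum_{l\ge N}w_l\zeta^l\le1. \tag{5.2}$$
Define
$$\epsilon:=\frac1\kappa,\qquad\epsilon':=\frac{\epsilon(1-r^{2N})}\tau,\qquad\rho:=r(1-\epsilon)+\epsilon',\qquad\sigma:=\frac{\tau\epsilon'}{2\kappa\rho}.$$
Then $\rho\ge\epsilon'$, $\tau\rho\le1$, $\sigma\le\tau\epsilon/2$, $\epsilon+\sigma<\tau r$, and $r(\epsilon+\sigma)<\epsilon$. We use the intervals
$$J_*:=[1,1+\sigma],\qquad J_l:=1+r^{2l}[\epsilon,\epsilon+\sigma]\quad(0\le l<N).$$
The point $1+\epsilon r$ lies strictly below $J_0$ and strictly above $J_1,\dots,J_{N-1}$.

**Lemma 5.2.** *There are finite families $\mathcal L_*$ and $\mathcal L$ of pairs $(\alpha,b)\in(0,1]\times[1,3]$ with the following property. Let $(\alpha,b)$ minimize $\alpha(Y-b)$ over the family, and put $Y':=(Y-\tau b)/r^2$.*

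(i) *For $\mathcal L_*$ and $Y\in J_*$, we have $Y'\in J_*$ and $0\le b-(1+r)\le\sigma/\tau$.*

(ii) *For $\mathcal L$ and $Y\in J_l$ with $l\ge1$, we have $Y'\in J_{l-1}$ and $b=1+r$.*

(iii) *For $\mathcal L$ and $Y\in J_0$, we have $Y'\in J_{N-1}$ and $0\le b-(1+r+\epsilon')\le\sigma/\tau$.*

*Proof.* Let $b_0<b_1<\cdots$ and breakpoints $c_1<c_2<\cdots<b_0$ be given. Put $\alpha_0:=1$ and $\alpha_i:=\alpha_{i-1}(b_{i-1}-c_i)/(b_i-c_i)$. The slopes $\alpha_i$ decrease, and consecutive lines $\alpha_i(Y-b_i)$ cross at the breakpoints. So the $i$-th line is lowest exactly between $c_i$ and $c_{i+1}$, the two outer intervals being unbounded. It remains to choose the values $b$ and the breakpoints.

For $\mathcal L$, take $b=1+r$ below the first breakpoint $1+\epsilon r$. As $\tau(1+r)=1-r^2$, this gives $Y'-1=(Y-1)/r^2$, which proves (ii).

Next, split $J_0$ into intervals of length at most $\sigma r^{2N}$, and use the interior division points as the remaining breakpoints. On the interval with left endpoint $Y_i$, take
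$$b=1+r+(Y_i-1-\epsilon r^{2N})/\tau .$$
Then $Y'=1+r^{-2}(\epsilon r^{2N}+Y-Y_i)$, which proves (iii).

For $\mathcal L_*$, apply the last construction to $J_*$, with $\epsilon$ replaced by $0$ and $N$ by $1$. Since $\epsilon+\sigma<\tau r$, all breakpoints are below $1+r$ and all values $b$ lie in $[1+r,3]$. □

*Proof of Theorem 3.1(iii).*

*The problem.* Let $z=(x,y^0,\dots,y^N)$. Let $\alpha_{\min}$ be the least slope in the two families, and put $\bar y:=\alpha_{\min}/(4N+4)$. Define
$$Q:=4x^2+\sum_{i=0}^N(y^i-\bar y)^2,\qquad E_i:=\frac\rho{\epsilon'}(y^i-y^0),\qquad\chi_i:=(1+\epsilon r)x^2-y^i .$$
The selections form $2N+1$ groups. For $0\le i\le N$, the $i$-th *timing group* consists of
$$\big(Q+\alpha(y^i-bx^2)+i,\ \ Q-i\big),$$
where $(\alpha,b)$ ranges over $\mathcal L_*$ if $i=0$, and over $\mathcal L$ otherwise. For $i\in[N]$, the $i$-th *blocking group* consists of the two selections
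$$\big(Q-i,\ \ Q+x^2+\kappa E_i+i\big),\qquad\big(Q-i,\ \ Q+x^2+\kappa E_i+\kappa\chi_i+i\big).$$
Denote the second component of the last selection by $g^i$.

All components are strongly convex, since $\alpha b\le3$. Each group is totally ordered at every point. At $z=0$, the groups take the pairwise incomparable values $(Q(0)+i,Q(0)-i)$, $|i|\le N$. Hence $0$ is regular, and near $0$ the minimal elements are the least elements of the groups.

*The induction.* Write $Y^i:=y^i/x^2$, and let $l(i,k)\in\{0,\dots,N-1\}$ be congruent to $i-k$ modulo $N$. Take $x_0>0$ so small that the conditions
$$x_k=r^kx_0,\qquad Y^0_k\in J_*,\qquad Y^i_k\in J_{l(i,k)}\quad(i\in[N]) \tag{5.3}$$
place $z_k$ in this neighborhood, and so that $3x_0^2\le\bar y$. The initial points satisfying (5.3) for $k=0$ contain a non-empty open set.

We prove by induction that (5.3) holds and that $t_k=\tau$. Assume (5.3) up to index $k$, and assume that the earlier steps had length $\tau$ and the form found below.

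*The direction.* Let $(\alpha^i,b^i)$ be the pair chosen by $a^k$ in the $i$-th timing group. It minimizes $\alpha(Y^i_k-b)$, so Lemma 5.2 applies, however ties are broken. Let $i_k\in[N]$ be congruent to $k$ modulo $N$. Then $\chi_i(z_k)<0$ for $i=i_k$, and $\chi_i(z_k)>0$ for the other $i\in[N]$. Thus $g^i$ is a component of $\tilde f^{a^k}$ exactly when $i=i_k$.

Put $\hat z:=(0,\hat y^0,\dots,\hat y^N)$ with $\hat y^i:=y_k^i-b^ix_k^2$. We compare the components at $z_k$ and $\hat z$.

- The terms $y^i-b^ix^2$ do not change. So both components of each chosen timing selection decrease by $D:=Q(z_k)-Q(\hat z)$, as does the first component of each blocking selection. Since $\hat y^i<y^i_k\le\bar y$, we have $D\le4x_k^2$.
- For $i\ne i_k$, Lemma 5.2 shows that $\kappa E_i$ changes by at most $\kappa\rho\sigma x_k^2/(\epsilon'\tau)=x_k^2/2$ in absolute value.
- For $i=i_k$, the terms $\kappa E_i$ and $\kappa\chi_i$ change by $-\kappa\rho x_k^2$ and $\kappa\rho x_k^2$, each with an error of at most $x_k^2/2$.

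Taking the term $x^2$ into account, the second component of every chosen blocking selection decreases by an amount in $[D,D+2x_k^2]$. Hence $D$ is the least decrease.

Give the weight $2(\bar y-\hat y^i)/\alpha^i$ to the first component of the $i$-th timing selection. Since $|\hat y^i|\le\bar y$, these weights are non-negative and their sum is at most one. Give the remaining weight to the component $Q$ of the timing group $0$. The weighted gradient at $\hat z$ is zero, so Lemma 5.1 gives $u_k=\hat z-z_k$.

*The step length.* By Lemma 5.1(i), the least values of the groups have decreased so far. Each reference vector is a maximum or an average of past values of a member of its group. Therefore $S_k\succeq0$, and the step $\tau$ passes.

It remains to bound the slack of $g^i$ for $i=i_k$. In an earlier iteration $k'$, its four non-constant terms decreased as follows:

- $Q$ decreased by at most $4x_{k'}^2$, and $x^2$ by at most $x_{k'}^2$.
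- $\kappa\chi_i$ decreased by at most $3x_{k'}^2$, since $-2\epsilon\le\chi_i/x^2\le\epsilon$ under (5.3).
- $\kappa E_i$ decreased by at most $x_{k'}^2/2$, plus $\kappa\tau\rho x_{k'}^2\le\kappa x_{k'}^2$ if $N$ divides $k-k'$.

Since $x_{k-l}^2=\zeta^lx_k^2$, relations (3.2) and (5.2) bound this slack by
$$\Big(9W(\zeta)+\kappa\sum_{l\ge N}w_l\zeta^l\Big)x_k^2\le\big(9W(\zeta)+1\big)x_k^2<\big(A(\tau/\nu)\kappa-6\big)x_k^2 .$$
For this component, $h_j\ge\kappa x_k^2$ and $D_j\le6x_k^2$. So Lemma 5.1(iii) gives $t_k=\tau$.

Consequently, $x_{k+1}=rx_k$ and $Y^i_{k+1}=(Y^i_k-\tau b^i)/r^2$. Lemma 5.2 now gives (5.3) for $k+1$. The run converges to the regular point $0$ with constant matrices, so it is admissible. □

**Remark 5.1.** In [1, Algorithm 1], the reference vector $C^i_k$ is $e$ times the maximum of $w^\top f^i$ over unit vectors $w\succeq0$ and over the $M+1$ preceding iterates. Build the last example for the window $M+1$. Add a common constant vector to all selections, so that $f^{i,1}<f^{i,2}<0$ near $0$. That maximum is then the largest of the preceding values of $f^{i,2}$. Both slack estimates remain valid, and again $t_k=\tau$ for all $k$.

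## 6. Conclusion

We found the exact amount of memory that makes the BFGS method with the test (3.1) superlinearly convergent on admissible runs. With fixed selections, the slack left by recent steps has the same scale as the curvature that it must offset. When selections keep changing, this link is lost, even at a regular point. The memory must then decay no faster than the squared error, which a geometric average can achieve and a finite window cannot.

The analysis is local: it does not assert that every run is infinite or converges. It also does not cover the hybrid search of [1], whose first trial step need not be one. Two further questions are the threshold for a fixed number of selections and the threshold for non-polyhedral cones, where the closedness argument in Lemma 4.3 is unavailable.
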